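# Stability and observability of generalized entropies: The exact resolution limit of a finite experiment

Claude

*Autonomous unpublished manuscript*

Lesche stability is necessary for an entropy to be observable, but it does not say what an experiment of a given length can measure. Here this is determined for $n$ independent observations from each of a fixed number of distributions, as $n\to\infty$ and uniformly in the number of states. For every bounded stable quantity that is invariant under relabeling of the states, the best worst-case mean error is shown to equal, in the limit, half of an explicit oscillation. The oscillation is taken over distributions that nearly agree on all 1-Lipschitz combinations of the power sums of Euclidean degree at most $\sqrt{n\ln n}$. For one distribution, these power sums amount to the Tsallis entropies of integer index. No trace form, concavity, or composability is assumed. The underlying reason is that small probabilities are seen through a low-pass filter in the variable $\sqrt{p_i}$, with the sharp cutoff $2\sqrt{n\ln n}$. As an application, verification of a law with a limiting profile is reduced to Krein's extension problem. Examples of $q$-exponential distributions are given with zero, finite, and infinite verification thresholds.

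## I. INTRODUCTION

Let $C[p]$ be a quantity depending on a distribution over $W$ states, normalized so that $|C|\le1$. Lesche [1] argued that it can be observable only if it is *stable*, meaning that

$$(\forall\varepsilon>0)\ (\exists\delta>0)\ (\forall W)\qquad \|p-p'\|_1\le\delta\ \Rightarrow\ |C[p]-C[p']|<\varepsilon. \tag{1}$$

Abe [2] proved that the Tsallis entropy [3],

$$S_q[p]=\frac1{1-q}\Big(\sum_ip_i^q-1\Big), \tag{2}$$

divided by its maximum, is stable for every $q>0$. The Rényi and normalized Tsallis entropies with $q\ne1$ are unstable [1,2]. The criterion has since been applied to many other entropies [4], and its relation to actual measurement has been debated [5].

Condition (1) contains no reference to the length of an experiment. In a complex system, the number $n$ of observations may be much smaller than $W$. One would then like to know which stable quantities can be measured, and how accurately.

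Partial answers come from statistics. The closest general result is that of P. Valiant [6], whose "weak continuity" is essentially Eq. (1). For quantities invariant under relabeling, he showed that a test which ignores rarely observed states needs at most $W^{o(1)}$ times the optimal number of observations. G. Valiant and P. Valiant [7] found that probabilities down to order $1/(n\ln n)$ are collectively accessible. Optimal errors were then obtained up to constant factors for the Boltzmann-Gibbs-Shannon entropy and the power sums [8,9], for the sorted distribution in the large-$W$ regime [10], and for broad classes of trace-form quantities [11].

Here we remove both the unspecified factors and the restriction to trace form. We characterize exactly the pairs of distributions that $n$ independent observations cannot tell apart as $n\to\infty$, once relabelings and vanishing deformations are allowed. This gives the limiting optimal error for every bounded, stable, relabeling-invariant quantity. It also turns Eq. (1), with a modified distance, into a necessary and sufficient condition for observability. The results hold for any fixed number of distributions, so they also cover quantities such as the Tsallis relative entropy with $0<q<1$ and the $l^1$ distance itself.

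Several tools are taken from earlier work. Poissonization, unbiased estimation of polynomials, and lower bounds from random distributions are used as in Refs. [7-10]. Complex analysis is applied to Poisson mixtures in Ref. [11]. The description of an optimal error by a modulus of continuity follows Ref. [12], and nonsharp bounds on the Bernstein coefficients of Chebyshev polynomials appear in Ref. [13].

Section II gives the definitions and the two main theorems. Section III shows that nothing beyond the cutoff can be observed, and Sec. IV that everything below it can. Section V applies this to $q$-exponential distributions, and Sec. VI concludes.

## II. OBSERVABILITY IN A FINITE EXPERIMENT

Fix $r\ge1$. An *array* is a list $p=(p_1,\dots,p_W)$ of vectors $p_i=(p_{i1},\dots,p_{ir})\in[0,\infty)^r$. It is *normalized* if $\sum_ip_{ia}=1$ for each $a$. The experiment consists of $n$ observations from each of these $r$ distributions, all independent. Limits are taken as $n\to\infty$ through any infinite set of integers. Both $W$ and the arrays may depend on $n$ in any way. We put

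$$D=\sqrt{n\ln n},\qquad \sigma=2D. \tag{3}$$

For $x\in\mathbb R^r$, we write $|x|=\sum_a|x_a|$, and $\|x\|$ for the Euclidean norm. Let $\|p-p'\|_1=\sum_i|p_i-p'_i|$. Let $\Delta(p,p')$ be its minimum over relabelings of the states of $p'$, with zero entries appended if the lengths differ. For a function with $g(0)=0$, put $g[p]=\sum_ig(p_i)$. Kantorovich-Rubinstein duality gives

$$\Delta(p,p')=\sup\{g[p]-g[p']:\ g(0)=0,\ |g(x)-g(y)|\le|x-y|\}. \tag{4}$$

A polynomial has *Euclidean degree* at most $D$ [14] if each of its monomials $\prod_ax_a^{k_a}$ has $\|k\|\le D$. Let $\mathcal P_D$ be the set of such polynomials with $g(0)=0$ and $|\partial_ag|\le1$ on $[0,1]^r$ for all $a$. For normalized arrays, define the pseudometric

$$d_D(p,p')=\sup_{g\in\mathcal P_D}|g[p]-g[p']|\ \le\ \Delta(p,p'). \tag{5}$$

For $r=1$, it compares the values of 1-Lipschitz linear combinations of $S_2,S_3,\dots,S_{\lfloor D\rfloor}$.

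A second description uses the function

$$\Phi_p(\xi)=\frac1{\sigma^2}\sum_i\Big[1-\prod_{a}\cos\big(\sigma\xi_a\sqrt{p_{ia}}\big)\Big],\qquad\xi\in\mathbb R^r. \tag{6}$$

It satisfies $0\le\Phi_p\le\|\xi\|^2/2$ and $|\partial_a\Phi_p|\le|\xi_a|$. Large entries contribute little to $\Phi_p$, so we treat them separately by means of the map

$$\chi_K(x)=x\,\min\{1,(\sigma^2|x|/K^2-1)_+\},$$

applied to each entry. This map is 3-Lipschitz. It deletes entries with $|x|\le K^2/\sigma^2$ and fixes those with $|x|\ge2K^2/\sigma^2$.

Finally, let $b_n(p,p')$ be the infimum of the numbers $\delta$ for which there are random normalized arrays $P,P'$ on $W$ states with two properties:

- $\Delta(P,p)\le\delta$ and $\Delta(P',p')\le\delta$ always hold.
- The laws of the data, averaged over $P$ and over $P'$ respectively, are within $\delta$ in total variation.

Thus $b_n\to0$ means that a vanishing imperfection of preparation makes $p$ and $p'$ experimentally indistinguishable, up to labels.

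**Theorem 1.** *For any two sequences of normalized arrays $p,p'$ on $W$ states, the following are equivalent.*

*(i) $d_D(p,p')\to0$.*

*(ii) Both of the following hold:*

$$\sup_{\|\xi\|\le1}|\Phi_p(\xi)-\Phi_{p'}(\xi)|\to0, \tag{7}$$

$$\lim_{K\to\infty}\limsup_{n\to\infty}\Delta(\chi_Kp,\chi_Kp')=0. \tag{8}$$

*(iii) $b_n(p,p')\to0$.*

Call $C$ *symmetric* if it is invariant under relabeling of the states. Its optimal error at preparation accuracy $\delta$, and its oscillation, are

$$R_n(\delta)=\inf_{\hat C}\ \sup_{\|\tilde p-p\|_1\le\delta}\mathbb E_{\tilde p}\big|\hat C-C[p]\big|,\qquad \Omega_n(\delta)=\sup_{d_D(p,p')\le\delta}\big|C[p]-C[p']\big|. \tag{9}$$

Here all arrays are normalized and have $W$ states. The data are drawn from $\tilde p$, and $\hat C$ is any function of the data, possibly randomized.

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta>0$ and $n_0$, depending only on $\varepsilon$ and $r$, such that*

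$$R_n(\delta)\le\tfrac12\Omega_n(\varepsilon)+\varepsilon,\qquad \tfrac12\Omega_n(\delta)\le R_n(\varepsilon)+\varepsilon \tag{10}$$

*for all $n\ge n_0$, all $W$, and all symmetric $C$ with $|C|\le1$. If $C$ is also stable, then*

$$\limsup_{n\to\infty}R_n(0)=\frac12\lim_{\delta\to0}\limsup_{n\to\infty}\Omega_n(\delta), \tag{11}$$

*and the same holds with $\liminf$ on both sides.*

Say that $C$ is *observable* in these experiments if $\lim_{\delta\to0}\limsup_nR_n(\delta)=0$. By Eq. (10), a bounded symmetric quantity is observable if and only if, for every $\varepsilon>0$, some $\delta>0$ satisfies

$$d_D(p,p')\le\delta\ \Rightarrow\ |C[p]-C[p']|<\varepsilon\qquad\text{for all large }n. \tag{12}$$

This is Lesche's condition with $d_D$ in place of the $l^1$ distance. Since

$$\Delta(p,\chi_Kp)\le2K^2W/\sigma^2, \tag{13}$$

Theorem 1 shows that the two distances give the same criterion when $W=o(n\ln n)$.

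There is also a simple consequence in the opposite direction. Markov's inequality for polynomials gives $|\partial_a\partial_bg|\le2D^2$ for $g\in\mathcal P_D$. Hence

$$|g(x)-\nabla g(0)\cdot x|\le D^2|x|^2. \tag{14}$$

If two arrays differ only in states where both entries are at most $x_0$ in size, then $d_D\le2rD^2x_0$. Every rearrangement of probabilities of size $o(1/(n\ln n))$ is therefore invisible in the sense of (iii).

Below, constants implied by $O(\cdot)$ may depend on $r$ and on an auxiliary parameter $\eta\in(0,1/2)$. They do not depend on $n$, $W$, or the arrays.

## III. INDISTINGUISHABILITY BEYOND THE CUTOFF

We prove (i) $\Rightarrow$ (ii) in part a, and (ii) $\Rightarrow$ (iii) in parts b-d.

Write $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$. Fix a real radial Schwartz function $\kappa$ on $\mathbb R^r$ such that $\hat\kappa=1$ for $\|\xi\|\le1-\eta/4$ and $\hat\kappa=0$ for $\|\xi\|\ge1$.

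### a. From power sums to frequencies

Parametrize the cube by $x_a=\sin^2\theta_a$ with $0\le\theta_a\le\pi/2$. Then $|x|\le\|\theta\|^2\le(\pi/2)^2|x|$. For a 1-Lipschitz $g$ with $g(0)=0$, define on $\mathbb R^r$

$$G(\theta)=g(\sin^2\theta_1,\dots,\sin^2\theta_r),\qquad \tilde G(\theta)=\int G(\theta-t/\sigma)\,\kappa(t)\,dt. \tag{15}$$

The function $G$ is even and $\pi$-periodic in each variable. The convolution multiplies its Fourier component $\prod_a\cos2l_a\theta_a$ by $\hat\kappa(l/D)$. Since $\cos2l\theta$ is a polynomial of degree $l$ in $\sin^2\theta$, the function $g^\sharp(x)=\tilde G(\theta)-\tilde G(0)$ is a polynomial of Euclidean degree at most $D$.

We first bound its derivatives. Almost everywhere $\partial_aG=\psi(\theta)\sin2\theta_a$, where $|\psi|\le1$ and $\psi$ is even about both $\theta_a=0$ and $\theta_a=\pi/2$. Thus $\partial_a\tilde G=U\sin2\theta_a-V\cos2\theta_a$, with

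$$U=\int\cos\frac{2t_a}\sigma\,\kappa(t)\,\psi(\theta-t/\sigma)\,dt,\qquad V=\int\sin\frac{2t_a}\sigma\,\kappa(t)\,\psi(\theta-t/\sigma)\,dt.$$

Clearly $U=O(1)$. By parity, $V$ vanishes at $\theta_a=0$ and $\theta_a=\pi/2$. Differentiating its kernel gives

$$|\partial_aV|\le2\int\big(|\kappa|+|t_a\partial_a\kappa|\big)\,|\psi(\theta-t/\sigma)|\,dt=O(1). \tag{16}$$

Hence $V=O(\sin2\theta_a)$ and $\partial_ag^\sharp=O(1)$. It follows that

$$|g^\sharp[p]-g^\sharp[p']|=O\big(d_D(p,p')\big). \tag{17}$$

Suppose now that $g$ vanishes for $|x|\le K^2/\sigma^2$, where $1\le K\le\sigma$. There are two regions.

- $\|\theta\|\ge K/(2\sigma)$. From $|\sin^2\alpha-\sin^2\beta|\le|\alpha-\beta|\,|\alpha+\beta|$, we get $|g^\sharp-g|=O(\|\theta\|/\sigma+\sigma^{-2})=O(|x|/K)$.
- $\|\theta\|\le K/(2\sigma)$. Here $g=0$, and only $\|t\|\ge K/2$ contributes to $U$ and to Eq. (16). Thus $\partial_ag^\sharp=O(1/K)$, and again $|g^\sharp-g|=O(|x|/K)$.

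The constants are independent of $K$. Apply this to $g=(f\circ\chi_K)/3$, where $f$ is any test function in Eq. (4). We obtain

$$\Delta(\chi_Kp,\chi_Kp')=O\big(d_D(p,p')+1/K\big),$$

so (i) implies Eq. (8).

Next fix $\xi$ with $\|\xi\|\le1-\eta/4$, and take

$$g(x)=\sigma^{-2}\Big[1-\prod_a\cos(\sigma\xi_a\sqrt{x_a})\Big].$$

This function is 1-Lipschitz, and $g[p]=\Phi_p(\xi)$. Put

$$F_n(v)=\sigma^2G(v/\sigma)=1-\prod_a\cos\big(\xi_a\sigma\sin(v_a/\sigma)\big).$$

These functions and their first two derivatives are uniformly bounded. They converge locally in $C^2$ to $F(v)=1-\prod_a\cos\xi_av_a$, which satisfies $F*\kappa=F$.

Therefore $E_n=F_n*\kappa-F_n$ is even, is uniformly bounded, and tends to zero locally in $C^2$. It follows that

$$\sup_{v\ne0}\frac{|E_n(v)-E_n(0)|}{\|v\|^2}\to0.$$

Since $g^\sharp-g=\sigma^{-2}[E_n(\sigma\theta)-E_n(0)]$, we have $|g^\sharp-g|=o(1)|x|$ uniformly on the cube. By Eq. (17), condition (i) gives $\Phi_p(\xi)-\Phi_{p'}(\xi)\to0$. As $\eta$ is arbitrary and the functions $\Phi_p$ are equicontinuous, Eq. (7) follows.

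### b. A small correction

Assume (ii). It suffices to show, for each $\eta$, that every subsequence has a further subsequence along which $\limsup b_n\le36r^2\eta$.

If $W/\sigma^2\to0$, Eqs. (8) and (13) give $\Delta(p,p')\to0$, and we take $P=P'=p$. We may therefore assume $W\ge w\sigma^2$ for a constant $w\in(0,1]$.

For each $i$, spread the mass $\sigma^{-2}$ equally over the points $(\pm\sigma\sqrt{p_{i1}},\dots,\pm\sigma\sqrt{p_{ir}})$. Call the resulting measure $\nu_n$, and define $\nu'_n$ from $p'$. With $\Lambda_n=\nu_n-\nu'_n$, we have

$$\int\|u\|^2d\nu_n=\int\|u\|^2d\nu'_n=r,\qquad\hat\Lambda_n=\Phi_{p'}-\Phi_p. \tag{18}$$

Pass to a subsequence along which $\nu_n\to\nu$ and $\nu'_n\to\nu'$ vaguely on $\mathbb R^r\setminus\{0\}$. Then

$$e(K)=\int_{\|u\|\ge K}\|u\|^2\,d(\nu+\nu')\to0\qquad(K\to\infty).$$

Take $K\ge1$ such that the sphere $\|u\|=K$ is null for $\nu+\nu'$. Call an entry *light* if $|p_i|\le K^2/\sigma^2$ and *heavy* otherwise. Let $H$ and $H'$ be the arrays of heavy entries of $p$ and $p'$. Then

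$$\limsup_n\Delta(H,H')\le\limsup_n\Delta(\chi_Kp,\chi_Kp')+e(K). \tag{19}$$

Let $L_n$ be the restriction of $\Lambda_n$ to $\|u\|\le K$, plus the atom at the origin that makes its total mass zero. Define the correction

$$\rho_n(v)=(L_n*\kappa)(v)=\int_{\|u\|\le K}[\kappa(v-u)-\kappa(v)]\,d\Lambda_n(u).$$

The linear Taylor term cancels by symmetry. Equation (18) therefore gives

$$|\rho_n(v)|\le r\sup_{\|u\|\le K}\|\nabla^2\kappa(v-u)\|. \tag{20}$$

This bound is independent of $n$ and decreases faster than any power of $\|v\|$.

By Eqs. (7) and (18), $\Lambda_n*\kappa\to0$ uniformly. The measures $\Lambda_n-L_n$ are tight by Eq. (18). They converge weakly to a measure $T$, which is the restriction of $\nu-\nu'$ to $\|u\|>K$ together with a compensating atom at the origin. Hence $\rho_n\to-T*\kappa$ pointwise, and dominated convergence yields

$$\lim_n\int(1+\|v\|^2)|\rho_n|\,dv=\int(1+\|v\|^2)|T*\kappa|\,dv=O\big(e(K)\big),$$

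with a constant independent of $K$.

Using Eqs. (8) and (19), we now fix $K$ so large that, for all large $n$,

$$\Delta(H,H')\le\eta,\qquad\int(1+\|v\|^2)|\rho_n|\,dv\le\frac{\eta w}4,\qquad\frac r{K^2}\le\frac{\eta w}4. \tag{21}$$

For the rest of this section, constants may also depend on $K$.

### c. Two random arrays

Put

$$\gamma=\frac\eta{25r},\qquad J=\lceil n^\gamma\rceil,\qquad x(u)=\frac{1-\eta}{\sigma^2}(u_1^2,\dots,u_r^2).$$

Write $\rho_n=\rho_n^+-\rho_n^-$ for the decomposition into positive and negative parts. Form a random array $z$ from $H$ and three independent families of entries.

1. For each nonzero light entry $p_i$, take a Poisson number, of mean $1-\eta$, of copies of $(1-\eta)p_i$.
2. Take the points $x(u)$, where $u$ runs over a Poisson process of density $(1-\eta)\sigma^2\rho_n^-(u)$ on $\|u\|^2\le J$.
3. For each nonzero $j\in\{0,\dots,J\}^r$, take a Poisson number, of mean $n^{1-(r+2)\gamma}$, of entries equal to $j/n$.

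Form $z'$ in the same way and with the same $H$, using the light entries of $p'$ in family 1 and $\rho_n^+$ in family 2. Note that family 1 is the image under $x(u)$ of a Poisson process of intensity $(1-\eta)\sigma^2\nu_n$ on $0<\|u\|\le K$.

We first count the states. There are at most $r\sigma^2/K^2\le\eta W/4$ heavy entries. The number of other entries is Poisson, with mean at most $(1-\eta)W+\eta W/4+o(n)$. Thus $z$ and $z'$ have fewer than $W$ entries with probability tending to one.

We next compare family 1 with the light entries of $p$. Split each shell $2^{-l-1}<|x|\le2^{-l}$ into $O(1)$ cells of diameter at most $\eta2^{-l-1}$. A cell containing $k$ light entries has $k\le r2^{l+1}$. These entries produce a Poisson number $Y$ of copies, with mean $(1-\eta)k$.

Pair originals with copies from the same cell as far as possible. A pair containing $p_i$ costs at most $2\eta|p_i|$. The unpaired entries of a cell cost at most $2^{-l}(\eta k+|Y-\mathbb EY|)$. The total cost is therefore at most

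$$4r\eta+\sum_{\text{cells}}2^{-l}|Y-\mathbb EY|.$$

Since $\mathbb E|Y-\mathbb EY|\le\sqrt k$, the last sum has mean $O(\sum_l2^{-l/2})=O(K/\sigma)\to0$.

The total mass of families 2 and 3 has mean at most $\eta/4+O(n^{-\gamma})$. Its variance tends to zero, because each entry has size at most $rJ/n$. The same estimates apply to $z'$, with the additional cost $\Delta(H,H')\le\eta$. Consequently, with probability tending to one,

$$\Delta(z,p)\le\omega,\qquad\Delta(z',p')\le\omega,\qquad\text{where }\omega=6r\eta. \tag{22}$$

Now append the entry $(2\omega,\dots,2\omega)$ to both arrays. Each component then has its sum in $[1+\omega,1+3\omega]$. Normalize the components, pad with zeros to $W$ states, and relabel uniformly at random. This defines $P$ and $P'$. On the exceptional events, set $P=p$ or $P'=p'$. In all cases,

$$\Delta(P,p),\ \Delta(P',p')\le\omega+2r\omega+3r\omega\le36r^2\eta. \tag{23}$$

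### d. Comparison of the data

Give each entry $x$ of $z$, including the appended one, a vector of independent Poisson counts with means $nx_1,\dots,nx_r$. Do the same for $z'$. The counts from $H$ and from the appended entry have the same law in both cases.

Consider families 1-3. By the marking theorem for Poisson processes, the numbers of entries with the various count vectors $j\ne0$ are independent Poisson variables. Call their means $m_j$ for $z$ and $m'_j$ for $z'$.

Let $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$. The cutoff originates in the identity

$$\big|\pi_k\big((t+iy)^2\big)\big|=e^{2y^2}\,\pi_k(t^2+y^2). \tag{24}$$

We also have

$$\int_{\mathbb R}\pi_k(t^2+y^2)\,dt=\int_0^\infty\pi_k(\lambda+y^2)\,\lambda^{-1/2}d\lambda\le3.$$

In the Fourier integral of $\pi_k(t^2)$ at frequency $\zeta$, shift the contour to $y=-\zeta/4$. This bounds the transform by $3e^{-\zeta^2/8}$, uniformly in $k$.

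The entry $x(u)$ receives the count vector $j$ with probability

$$\Pi_j(u)=\prod_a\pi_{j_a}(u_a^2/\tau^2),\qquad\tau^2=\frac{4\ln n}{1-\eta}.$$

The preceding bound gives

$$|\hat\Pi_j(\xi)|\le(3\tau)^r\,n^{-\|\xi\|^2/[2(1-\eta)]}. \tag{25}$$

Family 3 cancels in $m_j-m'_j$. The atom of $L_n$ at the origin contributes nothing, since $\Pi_j(0)=0$. By Eq. (20), the restriction to $\|u\|^2\le J$ causes an error smaller than any power of $1/n$. Thus, uniformly in $j\ne0$,

$$m_j-m'_j=\frac{(1-\eta)\sigma^2}{(2\pi)^r}\int\hat\Pi_j(\xi)\,\hat L_n(\xi)\,[1-\hat\kappa(\xi)]\,d\xi+o(1).$$

Here $|\hat L_n|\le\|\xi\|^2/2$, and the integrand vanishes for $\|\xi\|\le1-\eta/4$. Since $(1-\eta/4)^2/(1-\eta)\ge1+\eta/4$, Eq. (25) bounds the right side by $n^{1/2-\eta/8}$ times a power of $\ln n$. Hence, for large $n$,

$$|m_j-m'_j|\le n^{1/2-\eta/9}. \tag{26}$$

We now estimate $\sum_j(\sqrt{m_j}-\sqrt{m'_j})^2$ in two ranges.

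- All $j_a\le J$. Family 3 gives $m_j\ge n^{1-(r+2)\gamma}(e\sqrt J)^{-r}$. The contribution is at most
$$\sum_j\frac{(m_j-m'_j)^2}{m_j}=O\big(n^{(5r/2+2)\gamma-2\eta/9}\big)\to0.$$
- Some $j_a>J$. The contribution is at most $\sum_j|m_j-m'_j|$, in which family 3 cancels. In families 1 and 2, every count has mean $\lambda\le J/e^2$ for large $n$. It exceeds $J$ with probability at most $\lambda^{J+1}/(J+1)!\le\lambda e^{-J}$. The expected sum of these means is $O(n)$, so the contribution is $O(ne^{-J})\to0$.

The Hellinger affinity of the two product Poisson laws is $\exp[-\frac12\sum_j(\sqrt{m_j}-\sqrt{m'_j})^2]$, which tends to one. The laws of the two multisets of nonzero count vectors therefore approach each other in total variation.

To convert a multiset into data, assign distinct random labels in $\{1,\dots,W\}$ to its count vectors. Order the observations of each component at random, and keep the first $n$. Outside the exceptional events, each total count is Poisson with mean at least $(1+\omega)n$. There are thus enough observations with probability tending to one. Conditionally on $z$ and on such totals, the output has exactly the law of the experiment performed on $P$. The same holds for $z'$ and $P'$.

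The conversion is the same in both cases, so it cannot increase total variation. Together with Eq. (23), this gives $\limsup b_n\le36r^2\eta$ and proves (iii).

## IV. MEASURABILITY BELOW THE CUTOFF

The converse rests on the following statement.

**Proposition.** *For every $\varepsilon>0$ there is a normalized array $\hat p$, computed from the data with auxiliary randomness, such that*

$$\sup_{W}\ \sup_p\ \Pr\big(d_D(\hat p,p)>\varepsilon\big)\to0. \tag{27}$$

### a. Bernstein coefficients

Put $N=\lceil(1+\eta)n\rceil$ and $B_{N,k}(x)=\binom Nkx^k(1-x)^{N-k}$. Let $f$ have Euclidean degree at most $D$, with $|f|\le1$ on the cube. For large $n$ and $N_a\in\{N-1,N\}$, expand

$$f(x)=\sum_jf_j\prod_aB_{N_a,j_a}(x_a).$$

We claim that

$$\max_j|f_j|=O\big(n^{1/(2+\eta)}\big). \tag{28}$$

Substituting $x_a=(2-\zeta_a-\zeta_a^{-1})/4$ turns $f$ into a Laurent polynomial $\mathcal L(\zeta)$. Its exponents have Euclidean length at most $D$, and $|\mathcal L|\le1$ on the unit torus.

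For real vectors $\alpha$ and $y$, the function $t\mapsto\mathcal L\big((e^{i\alpha_a+ity_a})_a\big)$ is entire of exponential type at most $D\|y\|$. It is bounded by one on the real line. The Phragmén-Lindelöf theorem, applied at $t=-i$, gives

$$|\mathcal L(\zeta)|\le e^{D\|y\|},\qquad y_a=\ln|\zeta_a|. \tag{29}$$

With $\zeta_a=(t_a+is_a)/(t_a-is_a)$, homogenization gives

$$\sum_jf_j\prod_a\binom{N_a}{j_a}s_a^{2j_a}t_a^{2(N_a-j_a)}=\mathcal L(\zeta)\prod_a(s_a^2+t_a^2)^{N_a}. \tag{30}$$

Take $s_a=\sqrt{x_a}\,e^{i\varphi_a}$ and $t_a=\sqrt{1-x_a}$, and put $v_a=2\sqrt{x_a(1-x_a)}\sin\varphi_a$. Then $|t_a\pm is_a|^2=1\mp v_a$. Hence, for almost every $\varphi$,

$$|s_a^2+t_a^2|=\sqrt{1-v_a^2}=1/\cosh y_a.$$

Let $N'=(1+\eta/2)n$ and $m=\eta n/4$, so that $N_a\ge N'+m$ for large $n$. Concavity of $t\mapsto\ln\cosh\sqrt t$ gives $\prod_a\cosh y_a\ge\cosh\|y\|$. Moreover,

$$\max_{Y\ge0}\,(DY-N'\ln\cosh Y)=\frac{D^2}{2N'}+O\Big(\frac{D^4}{N'^3}\Big)=\frac{\ln n}{2+\eta}+o(1).$$

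The modulus of Eq. (30) is thus at most $O(n^{1/(2+\eta)})\prod_ae^{-mv_a^2/2}$. Extracting its Fourier coefficient at $e^{2ij\cdot\varphi}$, we find

$$|f_j|\prod_aB_{N_a,j_a}(x_a)\le O\big(n^{1/(2+\eta)}\big)\prod_a\big[1+mx_a(1-x_a)\big]^{-1/2}.$$

Choose $x_a=j_a/N_a$. By Stirling's formula, $B_{N_a,j_a}(x_a)$ is at least a positive constant times $[1+N_ax_a(1-x_a)]^{-1/2}$. Since $N_a/m=O(1)$, Eq. (28) follows.

### b. Reconstruction

For each of the $r$ distributions, simulate $N$ trials. A trial is blank with probability $\eta$, and otherwise returns the next unused observation. Since $(1-\eta)N=(1-\eta^2)n+O(1)$, the $n$ observations suffice with probability tending to one. We may therefore analyze the procedure as though the supply were unlimited.

Let $j(i)$ be the vector of counts of state $i$. Its components are independent binomial variables with parameters $N$ and $(1-\eta)p_{ia}$. For $g\in\mathcal P_D$, let $g_j$ be its Bernstein coefficients of degree $N$ in each variable. Put $T_g=\sum_ig_{j(i)}$. Then

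$$\mathbb ET_g=g[(1-\eta)p],\qquad|\mathbb ET_g-g[p]|\le r\eta. \tag{31}$$

The numbers $N(g_{j+e_a}-g_j)$ are Bernstein coefficients of $\partial_ag$, where $e_a$ is the $a$th unit vector. By Eq. (28), changing one trial changes $T_g$ by $O(n^{1/(2+\eta)}/N)$.

We use McDiarmid's inequality [15]. It states that a function of $k$ independent variables, changing by at most $h$ when one variable changes, deviates from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2/(kh^2)}$. With $k=rN$, it gives

$$\Pr\big(|T_g-\mathbb ET_g|>\eta\big)\le2\exp\big(-c_0n^{\eta/(2+\eta)}\big), \tag{32}$$

where $c_0>0$ depends only on $\eta$ and $r$.

To make this uniform in $g$, we divide $\mathcal P_D$ into classes whose members differ by at most $\eta|x|$ everywhere on the cube.

- The region $|x|\ge n^{-2}$ is covered by $O(\ln n)$ dyadic shells. After rescaling a shell to unit size, the functions are uniformly bounded and 1-Lipschitz. By the Arzelà-Ascoli theorem, $O(1)$ classes suffice on each shell.
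- For $|x|\le n^{-2}$, Eq. (14) shows that it is enough to specify $\nabla g(0)$ to accuracy $\eta/2$.

There are thus $n^{O(1)}$ classes in all. Choose one representative of each. By Eq. (32), with probability tending to one, all representatives satisfy $|T_g-g[p]|\le(r+1)\eta$.

Let $\hat p$ minimize the largest value of $|T_g-g[\hat p]|$ over the representatives. On the preceding event,

$$d_D(\hat p,p)\le2(r+1)\eta+2r\eta\le6r\eta.$$

No estimate depended on $W$ or $p$. Choosing $\eta$ small proves the Proposition.

### c. Completion of the proofs

Assume (iii), and take random arrays $P,P'$ witnessing it. For data from $P$, we have $d_D(\hat p,p)\le\varepsilon+o(1)$ with probability tending to one. For data from $P'$, the same holds with $p'$ in place of $p$. The two laws approach each other, so for large $n$ some value of $\hat p$ satisfies both inequalities. Thus $\limsup d_D(p,p')\le2\varepsilon$ for every $\varepsilon>0$. This gives (i) and proves Theorem 1.

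For the first inequality in Eq. (10), let $\delta\le\varepsilon/4$. For large $n$, the Proposition provides $\hat p$ with $d_D(\hat p,\tilde p)\le\varepsilon/4$, except with probability $\varepsilon/2$. Let $\hat C$ be the midpoint between the supremum and infimum of $C$ on the $d_D$-ball of radius $\varepsilon/2$ about $\hat p$. Outside the exceptional event this ball contains $p$, so the error is at most $\Omega_n(\varepsilon)/2$. The exceptional event contributes at most $\varepsilon$.

For the second inequality, note that there are $\delta$ and $n_0$ such that $d_D(p,p')\le\delta$ implies $b_n(p,p')<\varepsilon$ for all $n\ge n_0$ and all $W$. Otherwise a sequence of counterexamples would satisfy (i) but not (iii).

Take such a pair and its random arrays $P,P'$. Let $\hat C$ have worst-case error $R$ at preparation accuracy $\varepsilon$. Every value of $P$ is within $\varepsilon$ of a relabeling of $p$, and $C$ is symmetric. Hence $\mathbb E|\hat C-C[p]|\le R$ under the first law of the data. Likewise, $\mathbb E|\hat C-C[p']|\le R$ under the second. Integrating the triangle inequality against the minimum of the two laws gives

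$$(1-\varepsilon)\,|C[p]-C[p']|\le2R.$$

Since $|C|\le1$, this completes the proof of Eq. (10).

Finally, if $C$ is stable, then $R_n(\varepsilon)-R_n(0)$ is nonnegative and tends to zero with $\varepsilon$, uniformly in $n$. Equation (11) and its $\liminf$ version follow, and Theorem 2 is proved.

## V. VERIFIABILITY OF $q$-EXPONENTIAL DISTRIBUTIONS

We now ask when data can confirm a proposed law. Take $r=1$, and consider distributions $p$ whose typical probabilities are of order $1/M$. Precisely, suppose that the *profiles*

$$\mu_p=\frac12\sum_ip_i\big(\delta_{\sqrt{Mp_i}}+\delta_{-\sqrt{Mp_i}}\big) \tag{33}$$

converge weakly to a probability measure $\mu$ with $\mu(\{0\})=0$. Assume also that

$$\frac{n\ln n}M\to c\in(0,\infty),\qquad\frac WM\to\infty. \tag{34}$$

Thus $n\sim cM/\ln M$. The number $W$ includes empty states, which a competing law may occupy.

Call $p$ *verifiable* if, for every $\varepsilon>0$, there are $\delta>0$ and tests with the following property. With probability tending to one uniformly in $p'$, they accept when $\Delta(p',p)\le\delta$ and reject when $\Delta(p',p)\ge\varepsilon$.

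**Theorem 3.** *Under these assumptions, $p$ is verifiable if and only if $\mu$ is the only even probability measure whose Fourier transform equals $\hat\mu$ on $[-2\sqrt c,2\sqrt c]$.*

This is the even version of the uniqueness question in Krein's extension problem for positive definite functions [16,17].

*Proof.* Suppose that the profiles of another sequence $p'$ converge vaguely to $\mu'$. Then

$$\Phi_{p'}(\xi)\to\int\frac{1-\cos(2\sqrt c\,\xi v)}{4cv^2}\,d\mu'(v),$$

because the integrand is continuous and vanishes at infinity. The limit is even, vanishes at zero, and has second derivative $\hat\mu'(2\sqrt c\,\xi)$. The same applies to $p$. By equicontinuity, Eq. (7) is therefore equivalent to

$$\hat\mu'=\hat\mu\quad\text{on }[-2\sqrt c,2\sqrt c]. \tag{35}$$

Assume uniqueness, and suppose $d_D(p,p')\to0$ along some subsequence. By Theorem 1, every vague limit $\mu'$ satisfies Eq. (35). It has mass one, so it equals $\mu$, and the convergence is weak.

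For a test function $g$ in Eq. (4), we have $g[p]=\int f\,d\mu_p$ with $f(v)=Mg(v^2/M)/v^2$. These functions satisfy $|f|\le1$ and $|f'|\le4/|v|$. Since $\mu$ has no atom at zero, the integrals converge uniformly over all such $f$. Hence $\Delta(p,p')\to0$.

It follows that, given $\varepsilon$, there is $\delta>0$ such that $d_D(p,p')\le4\delta$ implies $\Delta(p,p')<\varepsilon$ for large $n$. Use the Proposition with accuracy $\delta$, and accept exactly when $d_D(\hat p,p)\le2\delta$. This verifies $p$.

Conversely, let an even probability measure $\mu'\ne\mu$ satisfy Eq. (35). Approximate $\mu'$ by finitely many pairs of atoms $\pm v_k\ne0$ with total weights $w_k$. For each $k$, take $\lfloor Mw_k/v_k^2\rfloor$ states of probability $v_k^2/M$. Put the remaining probability in one more state. Since $W/M\to\infty$, refining the approximation slowly gives distributions $p'$ on $W$ states with $\mu_{p'}\to\mu'$ weakly.

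Equation (7) then holds, and Eq. (8) follows from tightness of the two profiles. Thus $b_n(p,p')\to0$. On the other hand, choose an even, smooth, compactly supported $f$ with $\int f\,d\mu\ne\int f\,d\mu'$. The functions $xf(\sqrt{Mx})$ are uniformly Lipschitz, so $\liminf\Delta(p,p')>0$. A verifying test would have to accept $P$ and reject $P'$, which is impossible. This proves the theorem.

We apply it to three distributions of the form $p_i\propto e_q(-\lambda Q_i)$, where $e_q(t)=[1+(1-q)t]_+^{1/(1-q)}$.

### a. A slowly varying $q$-exponential

Let $p_i\propto e_q(-\lambda i/M)$ for $1\le i\le M$, with $q>0$ and $\lambda>0$ fixed. For $q>1$, this is a Zipf-Mandelbrot law whose offset is proportional to $M$.

The numbers $Mp_i$ are bounded, so $\mu$ has compact support. Any probability measure whose transform agrees with $\hat\mu$ near zero has the same moments as $\mu$, and hence equals $\mu$. This law is *verifiable for every $c>0$*.

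### b. The pure Zipf law

Let $p_i\propto i^{-\alpha}$ for $1\le i\le M$, with $0<\alpha<1$. This corresponds to $q=1+1/\alpha$, $\lambda=\alpha$, and $Q_i=i-1$. The measure $\mu$ has a density proportional to $|v|^{1-2/\alpha}$ on $|v|\ge\sqrt{1-\alpha}$.

Choose a nonzero, real, smooth, even function $h$ of period 4 that vanishes on $[-1,1]$. Require its Fourier coefficients to vanish at all frequencies of modulus at most $2\sqrt c+2$. This is possible because it imposes finitely many linear conditions on an infinite-dimensional space.

The product $h\kappa$ is nonzero, since $\kappa$ is analytic. It decreases rapidly, and its transform vanishes on $[-2\sqrt c,2\sqrt c]$. Adding a small multiple of $h\kappa$ to the density gives a second even probability measure satisfying Eq. (35). This law is *not verifiable for any finite $c$*.

### c. Equally spaced levels

For $k=1,2,\dots$, let the level $Q=1-k/M$ have degeneracy $\lfloor6M/(\pi^2k^4)\rfloor$. Take $q=1/2$ and $\lambda=2$. A state in level $k$ then has probability proportional to $k^2$, asymptotically $k^2/M$. The measure $\mu$ gives weight $3/(\pi^2k^2)$ to each nonzero integer $k$.

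- $c\ge\pi^2$. Equation (35) forces $\hat\mu'(2\pi)=1$, so $\mu'$ is supported on the integers. Both transforms are then $2\pi$-periodic, and $\mu'=\mu$.
- $c<\pi^2$. By Poisson summation, the transform of $\sum_{l\in\mathbb Z}(\delta_{l+1/2}-\delta_l)$ is supported on the odd multiples of $2\pi$. Multiply this measure by $v^2\kappa(\beta v)^2$, where $0<\beta<\pi-\sqrt c$. The transform of the product vanishes on $[-2\sqrt c,2\sqrt c]$ but not at $2\pi$. The negative part of the product lies on the nonzero integers and decreases rapidly. Adding a small multiple of the product to $\mu$ therefore gives a second solution of Eq. (35).

This law is *verifiable if and only if $c\ge\pi^2$*. Its threshold is

$$n\sim\pi^2\,\frac M{\ln M}. \tag{36}$$

The example also shows that the unit radius in Eq. (7) cannot be replaced by any other constant.

## VI. CONCLUSION

For bounded symmetric quantities and independent observations, Lesche's criterion becomes necessary and sufficient for asymptotic observability once the $l^1$ distance is replaced by $d_D$, with $D=\sqrt{n\ln n}$. When a stable quantity fails this stronger condition, Eq. (11) gives exactly the error that remains. For a single distribution, the 1-Lipschitz combinations of the Tsallis entropies of integer index up to $D$ carry all the label-independent information that survives a vanishing imperfection of preparation.

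The results concern limiting errors. They give neither a rate of convergence nor a computationally efficient estimator. It remains open what replaces the cutoff $2\sqrt{n\ln n}$ for correlated observations, such as those taken along a single trajectory.
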